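\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\def\t{\theta}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\Id{{\rm Id}}
\def\A{\mathcal{A}}
\def\B{\mathcal{B}}

\begin{document}

\begin{center}
{\Large\bf Minimax rates for univariate Gaussian mixture models\\[1mm] with dependent labels of unknown law}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the estimation of a univariate Gaussian mixture with $k$ components whose hidden labels form a dependent process of unknown law. The component parameters lie in a known compact set and may be arbitrarily close to each other, and the weights are bounded away from zero. For independent labels and a known common variance, the minimax Wasserstein rate is $n^{-1/(4k-2)}$. We show that dependence changes the exponent. Suppose that any two non-constant functions of the label are correlated at some non-zero lag in a fixed window, as they are for almost every Markov chain. Then the minimax rate over a small neighbourhood of geometrically mixing label laws is $n^{-1/(2k+2)}$. Around almost every reversible chain with $k\geq 3$ states, it is $n^{-1/(2k+4)}$. When the variances are unknown and unequal, and their differences enter the loss through square roots, the minimax rates are the square roots of these. A single moment estimator attains all these rates. It uses no model for the labels, and its risk bounds hold for individual label sequences. Over such sequences, estimators that ignore the order of the observations cannot beat the rate for independent labels.
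\end{abstract}

\section{Introduction}

\subsection{Mixtures with dependent labels}
Let $X_1,X_2,\ldots$ be hidden labels with values in $[k]=\{1,\ldots,k\}$. Given the labels, the observations $Y_1,\ldots,Y_n$ are independent, and $Y_t$ is Gaussian with mean $\mu_i$ and variance $v_i$ if $X_t=i$. We want to estimate the mixing distribution $\nu=\sum_i w_i\delta_{\t_i}$, where $\t_i=(\mu_i,v_i)$ and $w_i$ is the frequency of label $i$, without modelling the mechanism that produces the labels.

This problem is raised by Lember, Kangro and Kuljus \cite[Section 1.3]{LKK}. They prove strong consistency of their pseudo-likelihood estimator for i.i.d.\ labels. They also observe that the estimator can be applied to stationary ergodic labels, because it disregards the order of the observations, and they conjecture that it remains consistent. We ask how much is lost by disregarding the order. For $k\geq3$, the answer is typically a power of $n$.

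Mixture estimation is hardest when components are close, so we consider the risk uniformly over a compact set of component parameters. The loss is the Wasserstein distance built on the metric $|\mu-\mu'|+|v-v'|^{1/2}$. The label law is known only to lie in a small neighbourhood of a law $Q$ that charges every label. The neighbourhood consists of geometrically mixing processes and is defined in Section \ref{sec:setting}. Theorem \ref{thm:minimax} gives the following minimax rates, with matching upper and lower bounds up to constants.
\begin{center}
\begin{tabular}{lcc}
Centre $Q$ of the neighbourhood & Known variance & Unknown variances\\ \hline
almost every Markov chain & $n^{-1/(2k+2)}$ & $n^{-1/(4k+4)}$\\
almost every reversible chain, $k\geq3$ & $n^{-1/(2k+4)}$ & $n^{-1/(4k+8)}$\\
i.i.d.\ labels & $n^{-1/(4k-2)}$ & $n^{-1/(8k-4)}$
\end{tabular}
\end{center}
The first line is not tied to the Markov property. It holds whenever any two non-constant functions of the label are correlated at some non-zero lag in a fixed window. For large $k$, it nearly halves the exponent in the sample complexity. For known variance, we also find the exact exponent for every Markov chain with positive transition probabilities and every shape of a cluster of $k$ distinct means (Theorem \ref{thm:shape}).

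One estimator attains all these rates. It matches the empirical moments of short windows of observations with those of a Gaussian mixture whose weights on label windows are unrestricted. Its risk bounds hold conditionally on the labels and need neither stationarity nor mixing (Theorem \ref{thm:upper}).

Section \ref{sec:main} contains the definitions, the theorems and an outline of the argument. The upper bounds are proved in Sections \ref{sec:moments} and \ref{sec:compare}. Section \ref{sec:markov} treats the algebra of Markov labels, and Section \ref{sec:lower} proves the lower bounds and completes the proofs.

\subsection{Motivation for using the order of the observations}
For i.i.d.\ labels and a one-dimensional component parameter, the rate $n^{-1/(4k-2)}$ is due to Heinrich and Kahn \cite{HK}. Wu and Yang \cite{WY} attain it for Gaussian location mixtures by a moment method. Gaussian mixtures with unequal variances are treated through moments in \cite{KMV,MV}. Hardt and Price \cite{HP} found the sharp rate $n^{-1/12}$ for two components, measuring means and variances on the same relative scales as we do. Recent separation-dependent results for i.i.d.\ location-scale mixtures are in \cite{SEP}. The last line of our table serves as a benchmark, and we claim no priority for it.

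With dependent labels, a standard approach is to estimate the components from the marginal mixture, as in \cite{Lindgren,KNW} and as proposed in \cite{LKK}. This approach needs no model for the dynamics, but Proposition \ref{prop:sym} shows that it inherits the slow rate. Another approach assumes a hidden Markov model. In that model, neighbouring observations are known to help in identifying the emission distributions \cite{AHK,GCR}; see \cite{GR} for translation mixtures with more general dependence. Sharp rates for two-state hidden Markov models are given in \cite{AGN}, and inverse inequalities for hidden Markov models with close emission centres in \cite{PLRH}. The rates in these last two papers are obtained under the Markov assumption. We determine the rates available when the dynamics are a nonparametric nuisance. To our knowledge, the first two lines of the table are new. The practice of proving bounds for individual label sequences comes from universal denoising \cite{DW}, where the component densities are known.

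\subsection{Scope of the results}
The number $k$ is known and fixed, and our constants depend on it. For $k=2$, the first and last lines of the table coincide. The alternatives in our lower bounds are in general not Markov, so these bounds do not apply to a statistician who knows that the labels form a first-order chain. With unknown variances, the lower bounds come from scale mixtures, and we do not determine the best rate for the means alone. We make no claim about the cost of computing the estimator.

\section{Rates of the window moment estimator}\label{sec:main}

\subsection{Setting}\label{sec:setting}
Let $k\geq2$, $B>0$ and $0<v_-<v_+$. We treat two models at once, indexed by $\kappa\in\{1,2\}$:
$$\Theta_1=[-B,B]\times\{1\},\qquad \Theta_2=[-B,B]\times[v_-,v_+].$$
The parameter is $\t=(\t_1,\ldots,\t_k)\in\Theta_\kappa^k$, and components may coincide. On $\R^2$ we use the metric
$$d\big((\mu,v),(\mu',v')\big)=|\mu-\mu'|+|v-v'|^{1/2},$$
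and $W$ denotes the corresponding Wasserstein distance of order one.

Fix $L\geq(k-1)^2$, let $I=\{-L,\ldots,L\}$, and assume $n\geq 2L+1$. A {\it window law} is a probability distribution $\pi$ of $(X_s)_{s\in I}\in[k]^I$. Its {\it weights} are $w_i=\pi(X_0=i)$. We write $w_{\min}(\pi)=\min_iw_i$ and $\nu(\t,\pi)=\sum_iw_i\delta_{\t_i}$. A stationary label law $Q$ has a window law $Q_I$. For $x\in[k]^n$, let $\pi_x$ be the empirical distribution of the $n$ windows $(x_{t+s})_{s\in I}$, with indices taken modulo $n$.

Let $M(\t,\pi)$ be the vector of moments $E_{\t,\pi}\prod_{s\in I}Y_s^{\alpha_s}$ of total degree $\sum_s\alpha_s\leq4k-2$. Let $\hat M_n$ be the vector of the corresponding averages $n^{-1}\sum_t\prod_sY_{t+s}^{\alpha_s}$, again with cyclic indices. The {\it window moment estimator} is $\hat\nu_n=\nu(\hat\t,\hat\pi)$, where $(\hat\t,\hat\pi)$ is a measurable minimizer of
\begin{equation}\label{est}
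\frac{|\hat M_n-M(\t',\pi')|+n^{-1/2}}{w_{\min}(\pi')}
\end{equation}
over $\t'\in\Theta_\kappa^k$ and all window laws $\pi'$. A minimizer exists because the criterion is continuous, with values in $(0,\infty]$, on a compact set.

We next describe how much the neighbours reveal about a label. For $u\in\R^k$, put $U_s=u_{X_s}$. Conditional expectations given $X_0$ are regarded as vectors in $\R^k$. For $\pi$ with positive weights, let
$$\B_j(\pi,u)={\rm span}\Big\{E_\pi\Big[\prod_{s\in J}U_s\,\Big|\,X_0\Big]:\ J\subset I\setminus\{0\},\ |J|\leq j\Big\}.$$
The empty set gives the constant vector $\one$. We call $\pi$ {\it $j$-informative} if its weights are positive and $\B_j(\pi,u)=\R^k$ for every non-constant $u$. The space $\B_j(\pi,u)$ is unchanged when $u$ is shifted or rescaled, so $u$ may be confined to a compact set. It follows that the $j$-informative laws form an open set. Passing to orthogonal complements, we see that $\pi$ is $1$-informative exactly when, for all non-constant $h,u\in\R^k$,
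\begin{equation}\label{cov}
{\rm Cov}_\pi(h_{X_0},u_{X_s})\neq0\quad\text{for some } s\in I\setminus\{0\}.
\end{equation}
For a stationary law $Q$ with positive weights, we also need the larger space
$$\A_j(Q,u)=\big\{E_Q[\phi(U)\,|\,X_0]:\ \deg\phi\leq j\big\},$$
where $\phi$ is any polynomial in finitely many of the $U_s$, $s\in\mathbb Z$. If $u$ has distinct entries, define
$$j(Q,u)=\min\{j:\A_j(Q,u)=\R^k\}.$$
Polynomials in $U_0$ alone show that $1\leq j(Q,u)\leq k-1$.

Finally, let $\mathcal N_\eta(Q)$ be the set of stationary label laws $Q'$ with $\|Q'_I-Q_I\|_1\leq\eta$ whose strong mixing coefficients satisfy $\alpha(t)\leq(1-\eta^2)^t$ for $t\geq1$. For $\mathcal T\subset\Theta_\kappa^k$, the minimax risk is
$$\mathcal R_n(Q,\eta,\mathcal T)=\inf_{\tilde\nu_n}\ \sup_{Q'\in\mathcal N_\eta(Q)}\ \sup_{\t\in\mathcal T}\ E_{\t,Q'}W\big(\tilde\nu_n,\nu(\t,Q'_I)\big).$$
The infimum is over all estimators, including those that use $Q$ and $\eta$.

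Positive constants $c,C$ may change from line to line. They may depend on $k$, $L$, $\Theta_\kappa$ and the objects fixed in a statement, but not on $n$, $x$ or $\t$.

\subsection{Rate theorems}
The first theorem concerns individual label sequences.

\begin{theorem}\label{thm:upper}
Let $\mathcal K$ be a compact set of window laws with positive weights. For all $\t\in\Theta_\kappa^k$ and all $x\in[k]^n$ with $\pi_x\in\mathcal K$,
\begin{equation}\label{up0}
E_{\t,x}W\big(\hat\nu_n,\nu(\t,\pi_x)\big)\leq Cn^{-1/(\kappa(4k-2))}.
\end{equation}
If every law in $\mathcal K$ is $j$-informative, where $1\leq j\leq k-1$, then
\begin{equation}\label{upj}
E_{\t,x}W\big(\hat\nu_n,\nu(\t,\pi_x)\big)\leq Cn^{-1/(2\kappa(k+j))}.
\end{equation}
\end{theorem}

For stationary ergodic labels, $\pi_{(X_1,\ldots,X_n)}\to Q_I$ almost surely. Hence, if $Q_I$ is $j$-informative, then (\ref{upj}) holds for almost every realization of the labels and all large $n$, however slowly the process mixes. The next theorem is our main result.

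\begin{theorem}\label{thm:minimax}
Let $\kappa\in\{1,2\}$. In each of the cases below and for every sufficiently small $\eta>0$,
$$\mathcal R_n(Q,\eta,\Theta_\kappa^k)\asymp n^{-1/(\kappa\beta)}\quad\text{as } n\to\infty,$$
and $\hat\nu_n$ attains this rate.

a) $\beta=2k+2$, if $Q$ is a stationary law for which $Q_I$ satisfies (\ref{cov}). This condition holds for Lebesgue-almost every Markov chain, and on an open dense subset of the window laws of stationary processes.

b) $\beta=2k+4$, if $k\geq3$ and $Q$ is a reversible Markov chain outside a null set.

c) $\beta=4k-2$, if $Q$ is a Markov chain with transition probabilities $P_{il}=\lambda1\{i=l\}+(1-\lambda)w_l$, where $0\leq\lambda<1$ and all $w_l>0$.
\end{theorem}

In b), the null set refers to Lebesgue measure on the symmetric laws of $(X_0,X_1)$. Case c) contains the i.i.d.\ labels, and it shows that persistence alone does not improve the exponent.

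For known variance, the exponent can be found for each shape of a cluster of means. Let $\mathcal T_\eta(u)$ be the set of $\t\in\Theta_1^k$ whose vector of means is $a\one+\Delta u'$ for some $a\in\R$, $\Delta\geq0$ and $|u'-u|\leq\eta$.

\begin{theorem}\label{thm:shape}
Let $\kappa=1$, let $Q$ be a stationary Markov chain with positive transition probabilities, and let $u$ have distinct entries. For every sufficiently small $\eta>0$,
$$\mathcal R_n\big(Q,\eta,\mathcal T_\eta(u)\big)\asymp n^{-1/(2k+2j(Q,u))}\quad\text{as } n\to\infty,$$
and $\hat\nu_n$ attains this rate. For each such $u$, every value $1,\ldots,k-1$ of $j(Q,u)$ occurs.
\end{theorem}

The last statement applies to the pseudo-likelihood estimator based on a kernel density estimate, and to every estimator based on the marginal likelihood.

\begin{proposition}\label{prop:sym}
Let $Q$ be stationary and ergodic with positive weights, and let $\eta>0$. For all large $n$ and every estimator $\tilde\nu_n$ that is a symmetric function of $Y_1,\ldots,Y_n$, there exist $\t\in\Theta_\kappa^k$ and $x\in[k]^n$ such that $\|\pi_x-Q_I\|_1\leq\eta$ and
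$$E_{\t,x}W\big(\tilde\nu_n,\nu(\t,\pi_x)\big)\geq cn^{-1/(\kappa(4k-2))}.$$
\end{proposition}

\subsection{About the proof}
\paragraph{Isolating one component.} Suppose that the variance is known, and let $q(s)=\prod_i(s-\mu_i)$. For every function $\phi$ of the labels, $E[q(\mu_{X_0})\phi]=0$, and this is a linear equation for the coefficients of $q$. The classical choice $\phi=\mu_{X_0}^r$, $r<k$, uses moments up to degree $2k-1$ \cite{Lindsay}. Under (\ref{cov}), the choices $\phi=1$ and $\phi=\mu_{X_s}$ suffice, and the degree drops to $k+1$. To obtain a uniform bound, we use the neighbours to split the difference of two mixing distributions, which has up to $2k$ atoms, into signed measures with $k+1$ atoms each. The price is a power of the diameter of the true components (Proposition \ref{prop:compare}).

\paragraph{Several scales at once.} With unknown variances there is no such polynomial $q$. Moreover, the signed measures may have large coefficients, and their atoms may cluster at several scales. Lemma \ref{lem:sep} gives the inequality needed in this situation. Its proof combines an induction over clusters, in the manner of \cite{HK}, with an extension of the count of sign changes in \cite{KMV,MV}.

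\paragraph{Signed changes of the labels.} For the lower bounds, we move the atoms and pass the label process through a {\it signed} channel given by Lagrange interpolation. The result is still a probability law, and it has the same mixed moments of total degree below $k+j$, at all lags simultaneously. A regeneration argument then reduces the problem to a moment-matching bound of the type used in \cite{HP,WY}.

\section{Moments of signed Gaussian mixtures}\label{sec:moments}
For $\vartheta=(\mu,v)\in\R^2$, let $e_\vartheta(z)=\exp(\mu z+vz^2/2)$ and $m_r(\vartheta)=e_\vartheta^{(r)}(0)$. If $v>0$, then $m_r(\vartheta)$ is the $r$-th moment of the Gaussian density $g(\vartheta,\cdot)$. For a finitely supported signed measure $\Lambda$ on $\R^2$, put
$$F_\Lambda=\int e_\vartheta\,d\Lambda,\qquad m_r(\Lambda)=F_\Lambda^{(r)}(0),\qquad \|\Lambda\|_N=\max_{0\leq r\leq N}|m_r(\Lambda)|.$$
For $a=(\mu_a,v_a)$ and $R>0$, let $\Lambda^{a,R}$ be the image of $\Lambda$ under the map $(\mu,v)\mapsto((\mu-\mu_a)/R,(v-v_a)/R^2)$, which divides $d$ by $R$. We have $F_{\Lambda^{a,R}}(z)=F_\Lambda(z/R)e_{-a}(z/R)$. Hence, uniformly for $a$ in a bounded set,
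\begin{equation}\label{scale}
\|\Lambda^{a,1}\|_N\asymp\|\Lambda\|_N,\qquad m_r(\Lambda^{a,R})=R^{-r}m_r(\Lambda^{a,1}).
\end{equation}

We use the variation diminishing property of the Gaussian kernel \cite{Karlin}: if a finite signed measure on $\R$ has at most $N$ sign changes, then so does its convolution with a Gaussian density.

\begin{lemma}\label{lem:zero}
Let $a_1,\ldots,a_q\in\R^2$ be distinct, and let $p_1,\ldots,p_q$ be real polynomials, not all zero, with $\deg p_l\leq n_l$. Put $N=\sum_l(n_l+2)-2$ and $F=\sum_lp_le_{a_l}$. Then $F^{(r)}(0)\neq0$ for some $r\leq N$.
\end{lemma}
\begin{proof}
Write $a_l=(\mu_l,v_l)$. Multiplying $F$ by $e^{Vz^2/2}$ with $V$ large, we may assume that all $v_l>0$. Then $F(z)=\int e^{zy}f(y)dy$, where $f=\sum_lp_l(-\partial_y)g(a_l,\cdot)$. Comparing the growth of the terms of $F$ as $z\to+\infty$ shows that $F\not\equiv0$, so $f\not\equiv0$. It suffices to prove that $f$ has at most $N$ sign changes. Indeed, there is then a polynomial $p$ of degree at most $N$ with $\int pf>0$.

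Let $v_{(1)}>\cdots>v_{(b)}$ be the distinct variances. For $t>0$, define
$$f_{i,t}=\sum_{l:\,v_l\geq v_{(i)}}p_l(-\partial_y)\,g\big((\mu_l,v_l-v_{(i)}+t),\cdot\big).$$
We show by induction on $i$ that $f_{i,t}$ has at most $\sum_{l:v_l\geq v_{(i)}}(n_l+2)-2$ sign changes for every $t>0$. The function $f_{i,t}$ is the convolution of $g((0,t),\cdot)$ with
$$f_*+\sum_{l:\,v_l=v_{(i)}}p_l(-\partial_y)\delta_{\mu_l},$$
where $f_*=0$ for $i=1$ and $f_*=f_{i-1,\,v_{(i-1)}-v_{(i)}}$ otherwise. The points $\mu_l$ in this sum are distinct.

Set $f_*$ equal to zero on small disjoint intervals around these points. This creates no sign changes. In the interval around $\mu_l$, replace $p_l(-\partial_y)\delta_{\mu_l}$ by a finite difference approximation with $n_l+1$ point masses. Inserting a string of $n_l+1$ signs at one place in a sequence of signs adds at most $n_l+2$ changes, and it adds at most $n_l$ if the sequence was empty. So the resulting signed measure obeys the claimed bound, and so does its convolution with $g((0,t),\cdot)$. As the intervals shrink, these convolutions converge pointwise to $f_{i,t}$, and a pointwise limit has no additional sign changes. This completes the induction, and $f=f_{b,v_{(b)}}$.
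\end{proof}

For a non-empty proper subset $A$ of a finite set $\mathcal S\subset\R^2$, let $s(A)$ be the $d$-distance between $A$ and $\mathcal S\setminus A$.

\begin{lemma}\label{lem:sep}
Let $\mathcal S$ consist of at most $K$ points of a fixed bounded subset of $\R^2$. If $\kappa=1$, assume that these points have the same second coordinate. Put $N=\kappa(K-1)$. For every signed measure $\Lambda$ on $\mathcal S$ and every non-empty proper subset $A\subset\mathcal S$,
\begin{equation}\label{sep}
|\Lambda(A)|\,s(A)^N\leq C\|\Lambda\|_N,
\end{equation}
where $C$ depends only on $K$ and the bounded set.
\end{lemma}
\begin{proof}
Since $s(A)$ is bounded, we may assume that $|\mathcal S|=K$.

Let $\kappa=1$. By (\ref{scale}), we may take the second coordinate to be zero, so that $m_r(\Lambda)=\int\mu^rd\Lambda$. Choose a smooth function $\chi$ that equals $1$ on $A$ and $0$ on $\mathcal S\setminus A$, with $|\chi^{(r)}|\leq Cs(A)^{-r}$ for $r\leq N$. By Newton's formula, the polynomial of degree at most $N$ interpolating $\chi$ on $\mathcal S$ has coefficients bounded by $Cs(A)^{-N}$. Its integral against $\Lambda$ is $\Lambda(A)$, and (\ref{sep}) follows.

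Let $\kappa=2$. We prove (\ref{sep}) by induction on $K$, together with the following bound. If $a\in\mathcal S$ and $R=\max_{\vartheta\in\mathcal S}d(a,\vartheta)$, then
\begin{equation}\label{high}
|m_r(\Lambda^{a,1})|\leq C_rR^{r-N}\|\Lambda^{a,1}\|_N\quad\text{for every } r>N.
\end{equation}
Both statements are trivial for $K=1$. Let $K\geq2$. Since $\|\Lambda^{a,R}\|_N\leq CR^{-N}\|\Lambda^{a,1}\|_N$, it follows from (\ref{scale}) that it suffices to treat $a=0$ and $R=1$.

Suppose that (\ref{sep}), or (\ref{high}) for some $r$, fails. Then there is a sequence of such configurations along which the ratio of the left side to $\|\Lambda\|_N$ tends to infinity. We suppress the index of the sequence and pass to subsequences freely. We may assume that the $K$ points converge. Let $a_1,\ldots,a_q$ be the distinct limits. Since $R=1$, we have $q\geq2$. Group the points by their limits into clusters of sizes $K_l<K$, and write $\Lambda=\sum_l\Lambda_l$ accordingly. Choose a point $\tilde a_l$ in the $l$-th cluster, and put
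$$b_l=\|\Lambda_l^{\tilde a_l,1}\|_{2K_l-2}.$$
By the induction hypothesis, $b_l=0$ implies $\Lambda_l=0$. So we can rescale $\Lambda$ to have $\max_lb_l=1$.

The radius of each cluster tends to zero. By (\ref{high}) for $K_l$ points, all Taylor coefficients of $F_{\Lambda_l}e_{-\tilde a_l}$ of order above $2K_l-2$ tend to zero. The others are bounded, and we may assume that they converge. Thus $F_\Lambda$ converges coefficientwise to $\sum_lp_le_{a_l}$, where $\deg p_l\leq2K_l-2$ and not all $p_l$ vanish. Since $\sum_l2K_l-2=N$, Lemma \ref{lem:zero} shows that $\|\Lambda\|_N$ has a positive limit.

On the other hand, each $m_r(\Lambda)$ is bounded. Also, $|\Lambda_l(A)|\leq Cb_ls(A)^{-(2K_l-2)}$ by the induction hypothesis if $A$ splits the $l$-th cluster, and $|\Lambda_l(A)|\leq b_l$ if it does not. Since $s(A)\leq2$, the product $|\Lambda(A)|s(A)^N$ is bounded as well. This is a contradiction.
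\end{proof}

\begin{corollary}\label{cor:W}
Let $\nu,\nu'$ be probability measures on a set $\mathcal S\subset\Theta_\kappa$ of at most $2k$ points. Suppose that $\nu-\nu'$ is a sum of at most $k$ signed measures $\Lambda_i$, each carried by at most $K$ points of $\mathcal S$, where $2\leq K\leq 2k$. With $N=\kappa(K-1)$,
$$W(\nu,\nu')\leq C\max_i\|\Lambda_i\|_N^{1/N}.$$
\end{corollary}
\begin{proof}
Let $\Lambda=\nu-\nu'$ and $b=\max_i\|\Lambda_i\|_N$, and let $A$ be a non-empty proper subset of $\mathcal S$. If $A$ splits the support of $\Lambda_i$, apply Lemma \ref{lem:sep}. Otherwise $|\Lambda_i(A)|\leq|m_0(\Lambda_i)|\leq b$. Summing over $i$ gives $|\Lambda(A)|s(A)^N\leq Cb$. Since $|\Lambda(A)|\leq1$, we get $|\Lambda(A)|s(A)\leq Cb^{1/N}$.

Let $f$ be $1$-Lipschitz on $\mathcal S$, with distinct values $f_1<f_2<\cdots$, and put $A_r=\{f>f_r\}$. Then
$$\int fd\Lambda=\sum_r(f_{r+1}-f_r)\Lambda(A_r),\qquad f_{r+1}-f_r\leq s(A_r).$$
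The claim follows by Kantorovich duality.
\end{proof}

\section{Comparison of two mixtures through window moments}\label{sec:compare}
The following proposition is deterministic. It requires no informativeness of the second window law, which will be the estimate.

\begin{proposition}\label{prop:compare}
Let $\t,\t'\in\Theta_\kappa^k$, and let $\pi,\pi'$ be window laws with positive weights. Put $\nu=\nu(\t,\pi)$, $\nu'=\nu(\t',\pi')$ and $\delta=|M(\t,\pi)-M(\t',\pi')|$. Then
\begin{equation}\label{comp0}
W(\nu,\nu')\leq C\delta^{1/(\kappa(2k-1))}.
\end{equation}
Let $1\leq j\leq k-1$. The bound
\begin{equation}\label{compj}
W(\nu,\nu')\leq C\,\delta^{1/(\kappa(k+j))}/w_{\min}(\pi')
\end{equation}
holds under either of the following conditions.

(i) $\pi$ belongs to a fixed compact set of $j$-informative laws.

(ii) $\kappa=1$, the vector of means of $\t$ is $a\one+\Delta u$ with $\Delta\geq0$, and $(\pi,u)$ belongs to a fixed compact set of pairs with these properties: the weights of $\pi$ are positive, $u$ is non-constant, and the vectors $E_\pi[\phi(U)|X_0]$, with $\phi$ a polynomial of degree at most $j$ in $(U_s)_{s\in I}$, fill $\R^k$.
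\end{proposition}
\begin{proof}
The marginal moments of $Y_0$ give $\|\nu-\nu'\|_{4k-2}\leq\delta$. So (\ref{comp0}) is Corollary \ref{cor:W} with $K=2k$. For (\ref{compj}), we may therefore assume that $\delta>0$. Let $D=\max_{i,l}d(\t_i,\t_l)$, and note that $D$ and $\delta$ are bounded.

{\bf A bound for small $D$.} We claim that
\begin{equation}\label{small}
W(\nu,\nu')\leq C\big(D+\delta^{1/(\kappa k)}\big)/w_{\min}(\pi').
\end{equation}
Let $R=\max_ld(\t_1,\t'_l)$. Since $W(\nu,\nu')\leq D+R$, we may assume that $R>D+\delta^{1/(\kappa k)}$. The measure $\Lambda=\delta_{\t_1}-\nu'$ has total mass zero and at most $k+1$ atoms. Write it as $(\delta_{\t_1}-\nu)+(\nu-\nu')$. Then (\ref{scale}) gives $|m_r(\Lambda^{\t_1,1})|\leq C(D^r+\delta)$ for $1\leq r\leq\kappa k$. Consequently,
$$\|\Lambda^{\t_1,R}\|_{\kappa k}\leq C\max_{1\leq r\leq\kappa k}\frac{D^r+\delta}{R^r}\leq C\,\frac{D+\delta^{1/(\kappa k)}}{R}.$$
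The distances from the origin to the rescaled points take at most $k+1$ values in $[0,1]$, including $0$ and $1$. So they leave a gap of length at least $1/k$. The points beyond this gap form a set $A$ with $s(A)\geq1/k$ and $|\Lambda^{\t_1,R}(A)|\geq w_{\min}(\pi')$. Lemma \ref{lem:sep} now gives $w_{\min}(\pi')\leq C(D+\delta^{1/(\kappa k)})/R$, and (\ref{small}) follows.

{\bf A bound for large $D$.} We claim that, for $D>0$,
\begin{equation}\label{large}
W(\nu,\nu')\leq C\big(\delta D^{-\kappa j}\big)^{1/(\kappa k)}.
\end{equation}
Assume (i). If $\kappa=1$, let $b(y)=y$. If $\kappa=2$, let $b$ be that one of the functions $y$ and $y^2$ for which the numbers $b_i=\int b(y)g(\t_i,y)dy$ have the larger range. In both cases, the range $H=\max_ib_i-\min_ib_i$ satisfies $H\geq cD^\kappa$. Indeed, for $\kappa=2$ we have $|\mu_i-\mu_l|\leq H$ and $|v_i-v_l|\leq(1+2B)H$, and $H$ is bounded.

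Put $u_i=(b_i-\min_lb_l)/H$. This vector lies in a compact set of non-constant vectors. The matrix whose columns generate $\B_j(\pi,u)$ is continuous in $(\pi,u)$ and has rank $k$, so it has a uniformly bounded right inverse. Hence there are multilinear polynomials $\phi_1,\ldots,\phi_k$ in $(U_s)_{s\in I\setminus\{0\}}$, of degree at most $j$ and with bounded coefficients, such that
\begin{equation}\label{instr}
E_\pi[\phi_i(U)\,|\,X_0=l]=1\{i=l\},\qquad \phi_1+\cdots+\phi_k\equiv1.
\end{equation}
The second property is arranged by defining $\phi_k$ from the other polynomials.

Let $\psi_i(Y)$ be obtained from $\phi_i$ by substituting $(b(Y_s)-\min_lb_l)/H$ for $U_s$. This polynomial does not involve $Y_0$, its degree is at most $\kappa j$, and its coefficients are at most $CH^{-j}$ in absolute value. By conditional independence, $E_{\t,\pi}[\psi_i(Y)|X]=\phi_i(U)$. Define
\begin{equation}\label{split}
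\Lambda_i=w_i\delta_{\t_i}-\sum_lc_{il}\delta_{\t'_l},\qquad c_{il}=E_{\t',\pi'}\big[\psi_i(Y)1\{X_0=l\}\big].
\end{equation}
Since $\sum_i\psi_i\equiv1$, we have $\sum_i\Lambda_i=\nu-\nu'$. By (\ref{instr}) and conditional independence,
$$m_r(\Lambda_i)=E_{\t,\pi}[Y_0^r\psi_i(Y)]-E_{\t',\pi'}[Y_0^r\psi_i(Y)].$$
For $r\leq\kappa k$, the polynomial $Y_0^r\psi_i(Y)$ has degree at most $\kappa(k+j)\leq4k-2$. Therefore $\|\Lambda_i\|_{\kappa k}\leq C\delta H^{-j}$, and Corollary \ref{cor:W} with $K=k+1$ gives (\ref{large}).

Assume (ii). Then $D\asymp\Delta$, and $a$ is bounded. Choose polynomials $\phi_i$ in $(U_s)_{s\in I}$, of degree at most $j$ and with bounded coefficients, that satisfy (\ref{instr}). Put $\psi_i(z)=\phi_i((z-a\one)/\Delta)$ for $z\in\R^I$. Define $\Lambda_i$ by (\ref{split}), with $\psi_i$ evaluated at $(\mu'_{X_s})_{s\in I}$ instead of $Y$. Again $\sum_i\Lambda_i=\nu-\nu'$, and
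$$\int\mu^rd\Lambda_i=E_\pi\big[\mu_{X_0}^r\psi_i((\mu_{X_s})_s)\big]-E_{\pi'}\big[(\mu'_{X_0})^r\psi_i((\mu'_{X_s})_s)\big].$$
The variance is one, so the mixed moments of $(\mu_{X_s})_s$ are the expectations of products of Hermite polynomials in the $Y_s$, of the same total degree. Thus $\|\Lambda_i\|_k\leq C\delta\Delta^{-j}$, and (\ref{large}) follows as before.

To obtain (\ref{compj}), use (\ref{small}) if $D\leq\delta^{1/(\kappa(k+j))}$, and (\ref{large}) otherwise.
\end{proof}

\paragraph{The proof of Theorem \ref{thm:upper}.}
Given $x$, the expectation of $\hat M_n$ is $M(\t,\pi_x)$. The summands of $\hat M_n$ have bounded second moments, and those with disjoint windows are independent. Hence
$$\xi:=1+\sqrt n\,|\hat M_n-M(\t,\pi_x)|\quad\text{satisfies}\quad E_{\t,x}\xi^2\leq C.$$
The minimum of (\ref{est}) is at most its value at $(\t,\pi_x)$, which is at most $C\xi n^{-1/2}$. It follows that
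\begin{equation}\label{basic}
1/w_{\min}(\hat\pi)\leq C\xi,\qquad |M(\hat\t,\hat\pi)-M(\t,\pi_x)|\leq C\xi n^{-1/2}.
\end{equation}
Substituting these bounds in (\ref{comp0}) and (\ref{compj}) and taking expectations proves (\ref{up0}) and (\ref{upj}). The same argument proves (\ref{upj}) when $\t$ and $\pi_x$ satisfy condition (ii) of Proposition \ref{prop:compare}.\ \rule{0.5em}{0.5em}

\section{Markov labels}\label{sec:markov}
Let $Q$ be a stationary Markov chain with a positive transition matrix $P$ and weights $w$. Let $\langle\cdot,\cdot\rangle$ be the inner product of $L_2(w)$, and let $P^*$ be the adjoint of $P$, that is, the transition matrix of the reversed chain. Put $\Pi f=\langle f,\one\rangle\one$ and $V={\rm diag}(u)$. By the Markov property, $\A_j(Q,u)$ is spanned by the pointwise products
\begin{equation}\label{words}
\big(P^{a_1}V\cdots P^{a_r}V\one\big)\cdot\big((P^*)^{b_1}V\cdots(P^*)^{b_{r'}}V\one\big),\qquad r+r'\leq j,
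\end{equation}
with exponents $a_i,b_i\geq0$.

\begin{lemma}\label{lem:markov}
Let $u$ have distinct entries.

a) For $j\leq k-1$, polynomials in $(U_s)_{s\in I}$ suffice to generate $\A_j(Q,u)$.

b) Let $\epsilon\in(0,1)$ be so small that $\tilde P=(P-\epsilon\Pi)/(1-\epsilon)$ is positive, and let $\tilde Q$ be the corresponding stationary chain. Then $\A_j(\tilde Q,u)\subset\A_j(Q,u)$ for all $j$.

c) If $P=\lambda\Id+(1-\lambda)\Pi$ with $0\leq\lambda<1$, then $j(Q,u)=k-1$.

d) For each $j\in\{1,\ldots,k-1\}$, there is a positive chain with $j(Q,u)=j$.
\end{lemma}
\begin{proof}
a) By the Cayley--Hamilton theorem, exponents up to $k-1$ suffice in (\ref{words}). The sites involved are then within distance $j(k-1)\leq L$ of the origin.

b) The chain $\tilde Q$ also has weights $w$. The matrix $\tilde P^a$ is a linear combination of $P^a$ and $\Pi$, and the same holds for the adjoints. Expand (\ref{words}) for $\tilde P$. A factor $\Pi$ turns everything to its right into a constant vector, so each term is a multiple of a product (\ref{words}) for $P$ with no more factors $V$.

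c) The matrices $P=P^*$ do not raise the degree of a polynomial in $u$. So $\A_j(Q,u)$ consists of the polynomials in $u$ of degree at most $j$.

d) Fix positive weights $w$, and let $r_0=\one,r_1,\ldots,r_{k-1}$ be the orthonormal polynomials in $u$. Let $Tr_l=r_{l+1}$ for $j\leq l\leq k-2$, and $Tr_l=0$ for the other $l$. For small $\gamma>0$, the matrix $P=\Pi+\gamma T$ is a positive transition matrix with invariant law $w$. Both $P$ and $P^*$ act as $\Pi$ on polynomials of degree below $j$, so $\A_{j-1}$ has dimension $j<k$. The space $\A_j$ contains $r_0,\ldots,r_j$ and $P^tr_j=\gamma^tr_{j+t}$ for $1\leq t\leq k-1-j$, so it is $\R^k$.
\end{proof}

\begin{proposition}\label{prop:generic}
a) The window law of almost every Markov chain is $1$-informative. The $1$-informative laws are open and dense among the window laws of stationary processes.

b) Let $k\geq3$. For almost every reversible chain $Q$, the law $Q_I$ is $2$-informative, and $j(Q,u)\geq2$ for some $u$ with distinct entries.
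\end{proposition}
\begin{proof}
a) If $\pi$ is not $1$-informative, then the equations
\begin{equation}\label{bad}
\sum_x\pi(x)h_{x_0}=0,\qquad \sum_x\pi(x)h_{x_0}u_{x_s}=0\quad(s\in I\setminus\{0\})
\end{equation}
have a solution with $h\neq0$, $u\neq0$ and $u_k=0$. They are homogeneous in $h$ and in $u$. By the main theorem of elimination theory \cite{Harris}, the complex arrays $\pi$ for which such a complex solution exists form an algebraic set $\mathcal Z$. We exhibit a positive chain whose window law is not in $\mathcal Z$.

Choose a basis $r_1,\ldots,r_{k-1}$ of $\{f\in\R^k:\sum_if_i=0\}$ with $r_a^\top r_b=1/(a+b)$. This is possible because this Cauchy matrix is positive definite. All its minors are non-zero. Let $P\one=\one$ and $Pr_a=\lambda_ar_a$, where the $\lambda_a$ are distinct, non-zero, real and small. Then $P$ is positive and doubly stochastic.

Suppose that (\ref{bad}) has a solution. Subtracting a constant from $u$, we can write $u=\sum_{a\in J}c_ar_a$ and $h=\sum_{a\in J'}c'_ar_a$, with non-empty $J,J'$ and non-zero complex coefficients. The equations say that $h^\top P^su=u^\top P^sh=0$ for $1\leq s\leq k-1$. By the Vandermonde determinant, $h^\top r_a=0$ for $a\in J$ and $u^\top r_a=0$ for $a\in J'$. By symmetry, assume that $|J|\geq|J'|$. Then the submatrix $(r_a^\top r_b)_{a\in J,b\in J'}$ annihilates the non-zero vector $c'$, although it has full column rank. This is a contradiction.

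So some polynomial vanishes on $\mathcal Z$ but not at this window law. The window law of a positive chain is a rational function of $P$, which gives the first claim. The window laws of stationary processes form a convex set, and restricting the polynomial to segments ending at our example gives density. Openness was noted in Section \ref{sec:setting}.

b) A positive reversible chain is determined by $w$, an orthonormal eigenbasis $r_1,\ldots,r_{k-1}$ of $\one^\perp\subset L_2(w)$, and eigenvalues $\lambda_1,\ldots,\lambda_{k-1}$. The map from these data to $(w_iP_{il})$ is smooth between manifolds of the same dimension $k(k+1)/2-1$, so it takes null sets to null sets. We claim that almost all data have three properties: the $\lambda_a$ are distinct and non-zero, $r_1$ has distinct entries, and
\begin{equation}\label{triple}
\det\big(\langle r_b,r_ar_{a'}\rangle\big)_{a,a'\in J}\neq0
\end{equation}
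for every $b\in[k-1]$ and every non-empty $J\subset[k-1]\setminus\{b\}$.

The first two properties are clear. For fixed $w$, the determinant is analytic in the basis, and its vanishing is unaffected by changes of sign of the basis vectors. So it suffices to find one basis for which it is non-zero. Take $r_b$ proportional to $1\{i=1\}-w_1$. The other basis vectors then vanish at $i=1$, and $r_b$ is a non-zero constant on the remaining states. The matrix in (\ref{triple}) is therefore a non-zero multiple of the identity. This proves the claim.

Let $u$ be non-constant. We may centre it and write $u=\sum_{a\in J}c_ar_a$ with all $c_a\neq0$. Since $L\geq2(k-1)$, the space $\B_2(Q_I,u)$ contains $\one$, $P^tu$ and $P^s(u\cdot P^tu)$ for $1\leq s,t\leq k-1$. Taking linear combinations over $t$, we see that it contains $r_a$ and $P^s(ur_a)$ for $a\in J$. Taking linear combinations over $s$, we see that it contains $\langle r_b,ur_a\rangle r_b$ for all $b$ and all $a\in J$. If $b\notin J$, then (\ref{triple}) shows that $\langle r_b,ur_a\rangle\neq0$ for some $a\in J$. Hence $\B_2(Q_I,u)=\R^k$.

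Finally, $P^*=P$ and (\ref{words}) give $\A_1(Q,r_1)={\rm span}\{\one,r_1\}\neq\R^k$.
\end{proof}

\section{Construction of indistinguishable alternatives}\label{sec:lower}

\paragraph{Two operations on label laws.}
Let $S$ be a stationary label law, and let $G$ be a real $k\times k$ matrix with unit row sums. Define
$$(SG)(x'_1,\ldots,x'_\ell)=\sum_{x\in[k]^\ell}S(x_1,\ldots,x_\ell)\prod_{t=1}^\ell G_{x_tx'_t}.$$
These signed distributions are consistent, shift invariant and of total mass one. If they are non-negative, they define a stationary law $SG$. We call $S$ {\it stable} if this is the case for all such $G$ close enough to $\Id$, including those with negative entries.

For $\epsilon\in(0,1)$, define $S^\epsilon$ as follows. Cut each edge $(t,t+1)$ of $\mathbb Z$ independently with probability $\epsilon$, and fill the resulting segments independently according to the finite-dimensional distributions of $S$. The law $S^\epsilon$ is stationary, it has the same weights as $S$, and $\|S^\epsilon_I-S_I\|_1\leq4L\epsilon$. Given any pattern of cuts between $0$ and $t$ that contains a cut, $(X_s)_{s\leq0}$ and $(X_s)_{s\geq t}$ are independent and have their unconditional laws. Hence $\alpha(t)\leq(1-\epsilon)^t$. In the notation of Lemma \ref{lem:markov} b), $\tilde Q^\epsilon=Q$, which is Doeblin's regeneration.

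\begin{lemma}\label{lem:stable}
A stationary Markov chain with positive transition probabilities is stable. So is $QG_0$, for every stationary law $Q$ and every positive stochastic matrix $G_0$.
\end{lemma}
\begin{proof}
The second claim holds because $(QG_0)G=Q(G_0G)$ and $G_0G$ is positive for $G$ near $\Id$.

For the first claim, let $p=\min_{i,l}P_{il}$, and let all entries of $G-\Id$ be at most $p^2/8$ in absolute value. Given $x'$, put $a^1=w$ and
$$z_t=\sum_ia^t_iG_{ix'_t},\qquad a^{t+1}_l=z_t^{-1}\sum_ia^t_iG_{ix'_t}P_{il}.$$
Then $(SG)(x'_1,\ldots,x'_\ell)=z_1\cdots z_\ell$. Suppose that $a^t$ is a probability vector with entries at least $p/2$, as is true for $t=1$. Then $z_t\geq p/4$, and
$$|a^{t+1}_l-P_{x'_tl}|=z_t^{-1}\Big|\sum_{i\neq x'_t}a^t_iG_{ix'_t}(P_{il}-P_{x'_tl})\Big|\leq p/2.$$
The entries of $a^{t+1}$ sum to one, so $a^{t+1}$ has the same property. By induction, all $z_t$ are positive.
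\end{proof}

\begin{proposition}\label{prop:lower}
Let $S$ be a stable law with positive weights, and let $\epsilon\in(0,1)$. Let $u$ have distinct entries, and let $1\leq j\leq j(S,u)$. There exist $G$ and $u'$, arbitrarily close to $\Id$ and $u$, and a constant $c>0$ with the following property. For all large $n$, there are $\t,\t'\in\Theta_\kappa^k$ such that, for every estimator $\tilde\nu_n$,
$$\mathbb P\Big(W(\tilde\nu_n,\nu)\geq cn^{-1/(2\kappa(k+j))}\Big)\geq\frac14$$
under at least one of the models $(\t,S^\epsilon)$ and $(\t',(SG)^\epsilon)$, where $\nu$ is the mixing distribution of that model. For $\kappa=1$, the vectors of means have the form $a\one+\Delta u$ and $a\one+\Delta u'$ with $\Delta>0$.
\end{proposition}
\begin{proof}
Shifting $u$ does not change the spaces $\A_j$, so we assume that $E_SU_0=0$.

{\bf Matching the mixed moments.} Since $\A_{j-1}(S,u)\neq\R^k$, there is a vector $h\neq0$ such that
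\begin{equation}\label{orth}
E_S[h_{X_t}\phi(U)]=0\quad\text{for all } t \text{ and all }\phi\text{ with }\deg\phi\leq j-1.
\end{equation}
For small $\tau>0$, let $q$ be the monic polynomial of degree $k$ with $q(u_i)=\tau h_i$ for all $i$. Its roots $u'_1,\ldots,u'_k$ are real and distinct, and $u'\to u$ as $\tau\to0$. Put
$$G_{il}=\prod_{l'\neq l}\frac{u_i-u'_{l'}}{u'_l-u'_{l'}}.$$
The rows of $G$ sum to one, and $G\to\Id$ as $\tau\to0$. Fix $\tau$ so small that $SG$ is a probability law.

Let $q_r$ be the quotient in the division of $s^r$ by $q(s)$. It has degree $r-k$, and it is zero for $r<k$. The remainder interpolates $s^r$ at the roots of $q$, so
$$\sum_lG_{il}(u'_l)^r=u_i^r-\tau h_iq_r(u_i).$$
Writing $U'_t=u'_{X_t}$, we obtain for every monomial
$$E_{SG}\prod_t(U'_t)^{r_t}=E_S\prod_t\big(U_t^{r_t}-\tau h_{X_t}q_{r_t}(U_t)\big).$$
Suppose that $\sum_tr_t\leq k+j-1$. This is less than $2k$, so at most one $r_t$ is $k$ or larger. The right side thus differs from $E_S\prod_tU_t^{r_t}$ by at most one term, and that term vanishes by (\ref{orth}). Hence all mixed moments of total degree less than $k+j$ agree. In particular, $E_{SG}U'_t=0$.

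{\bf The divergence on one segment.} For small $|s|$, let $f_s$ be the density of $N(s,1)$ if $\kappa=1$. If $\kappa=2$, let it be the density of $N(0,(v_0^{-1}-s)^{-1})$, with a fixed $v_0\in(v_-,v_+)$. In both cases
$$f_s(y)=f_0(y)\exp\{sT(y)-\Psi(s)\},$$
where $\Psi$ is analytic near zero and $\Psi(0)=\Psi'(0)=0$. For small $\Delta>0$, let $\t_i$ and $\t'_i$ be the parameters of $f_{\Delta u_i}$ and $f_{\Delta u'_i}$. Let $p_\ell$ and $p'_\ell$ be the densities of $\ell$ consecutive observations under $(\t,S)$ and $(\t',SG)$. We claim that, for all $\ell$,
\begin{equation}\label{KLseg}
{\rm KL}(p_\ell\|p'_\ell)\leq C(\ell\Delta^2)^{k+j}.
\end{equation}

Let $\lambda$ be the difference between the laws of $(U_1,\ldots,U_\ell)$ under $S$ and of $(U'_1,\ldots,U'_\ell)$ under $SG$. For small complex $s,s'$, define
$$\Gamma(s,s')=\iint\prod_{t=1}^\ell\exp\big\{\Psi(sa_t+s'b_t)-\Psi(sa_t)-\Psi(s'b_t)\big\}\,\lambda(da)\lambda(db).$$
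Then $\Gamma(\Delta,\Delta)=\int(p_\ell-p'_\ell)^2/f_0^{\otimes\ell}$. The coefficient of $s^r(s')^{r'}$ in the integrand is a polynomial of degree $r$ in $a$ and of degree $r'$ in $b$. By the moment matching, $\Gamma(s,s)$ has a zero of order at least $2(k+j)$ at the origin.

Each exponent in the integrand is bounded in modulus by $C|s||s'|$. So there is $s_0>0$, independent of $\ell$, such that $|\Gamma(s,s)|\leq C$ for $|s|\leq s_0/\sqrt\ell$. If $\ell\Delta^2\leq s_0^2$, the Schwarz lemma gives $\Gamma(\Delta,\Delta)\leq C(\ell\Delta^2)^{k+j}$. Moreover, Jensen's inequality and $E_{SG}U'_t=0$ give $p'_\ell\geq e^{-C\ell\Delta^2}f_0^{\otimes\ell}$. Bounding the Kullback--Leibler divergence by the $\chi^2$ divergence proves (\ref{KLseg}) in this case. If $\ell\Delta^2>s_0^2$, then (\ref{KLseg}) follows from the bound ${\rm KL}(p_\ell\|p'_\ell)\leq C\ell\Delta^2$, which holds by joint convexity.

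{\bf The whole sample.} The cuts have the same law under $S^\epsilon$ and $(SG)^\epsilon$, and given the cuts the segments are independent. By convexity and (\ref{KLseg}), the divergence between the two laws of $(Y_1,\ldots,Y_n)$ is at most
$$C\Delta^{2(k+j)}\sum_{t=1}^nE\,\ell(t)^{k+j-1}\leq Cn\Delta^{2(k+j)}.$$
Here $\ell(t)$ is the length of the segment containing $t$, which has geometric tails. Take $\Delta=c_0n^{-1/(2(k+j))}$ with $c_0$ small. By Pinsker's inequality, the total variation distance is then at most $1/2$.

If $h_i\neq0$, then $u_i$ is not a root of $q$. So the $W$-distance between the two mixing distributions is at least $w_i\min_ld(\t_i,\t'_l)\geq c\Delta^{1/\kappa}$. An estimate cannot be at less than half this distance from both of them, and Le Cam's two-point argument finishes the proof.
\end{proof}

\paragraph{The proof of Theorems \ref{thm:minimax} and \ref{thm:shape}.}
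The assertions about which laws and which values of $j(Q,u)$ occur are Proposition \ref{prop:generic} and Lemma \ref{lem:markov} d). It remains to bound the risks.

{\it Upper bounds.} Let $\mathcal K$ be the closed ball of radius $2\eta$ around $Q_I$. For small $\eta$, its elements have positive weights. They are $1$-informative in case a) of Theorem \ref{thm:minimax}, and $2$-informative in case b). In Theorem \ref{thm:shape}, Lemma \ref{lem:markov} a) and continuity show that the pairs $(\pi,u')$ with $\pi\in\mathcal K$ and $|u'-u|\leq\eta$ satisfy condition (ii) of Proposition \ref{prop:compare} with $j=j(Q,u)$.

Write $X=(X_1,\ldots,X_n)$. The mixing condition gives $E_{Q'}\|\pi_X-Q'_I\|_1^2\leq C/n$, uniformly in $Q'\in\mathcal N_\eta(Q)$. Hence $\pi_X\in\mathcal K$ outside an event of probability at most $C/n$, and
$$E_{Q'}W\big(\nu(\t,\pi_X),\nu(\t,Q'_I)\big)\leq Cn^{-1/2}.$$
The loss of $\hat\nu_n$ is bounded. Conditioning on $X$, we apply (\ref{up0}) in case c) and (\ref{upj}) in cases a) and b). For Theorem \ref{thm:shape}, we use the version of (\ref{upj}) under condition (ii), noted after (\ref{basic}).

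{\it Lower bounds.} Put $\epsilon=\eta^2$. In case a), let $S=QG_0$ with $G_0=(1-\epsilon)\Id+\epsilon\one\one^\top/k$. This law is stable and has positive weights. For small $\eta$,
$$\|S^\epsilon_I-Q_I\|_1\leq(8L+2)\epsilon\leq\eta/2.$$
So both $S^\epsilon$ and $(SG)^\epsilon$ belong to $\mathcal N_\eta(Q)$ when $G$ is close enough to $\Id$. Apply Proposition \ref{prop:lower} with $j=1$ and any $u$ with distinct entries.

In the remaining cases, $Q$ is a positive Markov chain. For small $\eta$, let $S=\tilde Q$ be the chain of Lemma \ref{lem:markov} b). It is stable, $S^\epsilon=Q$, and $j(S,u)\geq j(Q,u)$. Again both $S^\epsilon$ and $(SG)^\epsilon$ belong to $\mathcal N_\eta(Q)$ for $G$ near $\Id$. In case b), apply Proposition \ref{prop:lower} with $j=2$ and the vector $u$ from Proposition \ref{prop:generic} b). In case c), apply it with $j=k-1$, using Lemma \ref{lem:markov} c). For Theorem \ref{thm:shape}, apply it with $j=j(Q,u)$ and $|u'-u|\leq\eta$, so that both parameters lie in $\mathcal T_\eta(u)$.\ \rule{0.5em}{0.5em}

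\paragraph{The proof of Proposition \ref{prop:sym}.}
Let $S$ be the i.i.d.\ law with the weights $w$ of $Q$. Apply Proposition \ref{prop:lower} with $j=k-1$, which is allowed by Lemma \ref{lem:markov} c). Both resulting models have i.i.d.\ labels, with weights $w$ and $wG$. We can make $\|wG-w\|_1\leq\eta'$ for any prescribed $\eta'>0$.

Under either model, the label frequencies are within $n^{-1/3}$ of their expectations with probability tending to one. Also, $n^{-1/3}$ is of smaller order than $n^{-1/(\kappa(4k-2))}$. Conditioning on the labels, we find for large $n$ a parameter $\t$ and a sequence $x'$ whose frequencies are within $2\eta'$ of $w$ in $\ell_1$, such that
$$E_{\t,x'}W\big(\tilde\nu_n,\nu(\t,\pi_{x'})\big)\geq cn^{-1/(\kappa(4k-2))}.$$
Since the estimator is symmetric, this risk is the same for every rearrangement of $x'$.

By the ergodic theorem, for large $n$ there is $x^0\in[k]^n$ with $\|\pi_{x^0}-Q_I\|_1\leq\eta'$. Changing at most $3\eta'n$ of its entries turns it into a rearrangement $x$ of $x'$. Each change affects $2L+1$ windows, so $\|\pi_x-Q_I\|_1\leq(12L+7)\eta'$. Taking $\eta'=\eta/(12L+7)$ completes the proof.\ \rule{0.5em}{0.5em}

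\end{document}
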